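# From Instances to Models: Deciding Isomorphism of Optimization Models for All Sizes and All Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization model is written once and run on data of every size, yet graph-based evaluation of generated models compares only a few sampled instances. We show that one can decide exactly whether two LP or MILP models produce isomorphic instances for all sizes and all data. Our language has unbounded index sets, sparse index conditions, and polynomial coefficients with summations. The main theorem says that whenever two models are isomorphic on every input, a single finite reindexing rule supplies an isomorphism on every input. Each model therefore has a finite graph that is a complete invariant. For a fixed data format and a bounded number of indices per expression, model isomorphism is polynomial-time equivalent to graph isomorphism. For models without Boolean data tables, one random instance is a complete test once its rows and columns are tagged with their indices. For example, seven elements per index set suffice for all two-index models with summation-free coefficients. None of these results restricts the symmetry of the instances. If time lags are added to the language, the problem becomes undecidable.

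## 1 Introduction

Operations Research (OR) separates a model from its data. A facility location model is stated for arbitrary sets of sites and customers, and the sets and costs arrive later. Large Language Models (LLMs) now write such models from verbal descriptions. To evaluate their output, one must compare it with a reference model on infinitely many possible inputs.

Wang et al. (2025) formalized this task as *model isomorphism*: for all data, the two models should give the same program up to the order of rows and columns. Their method, ORGEval, approximates this relation by sampling data and running a Weisfeiler–Lehman (WL) test, which they prove correct on symmetric decomposable instances. Three gaps remain: 1) agreement at the sampled size need not persist at other sizes, 2) many symmetric instances lie outside the guarantee, and 3) no algorithm was known for the model-level relation itself. FLARE (Robbins et al., 2026) obtains model-level guarantees for a broader relation by having an LLM search for a Lean proof, but a failed search is inconclusive.

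The obstacle is that the isomorphisms for different inputs need not be related. Each one may mix indices arbitrarily and depend on all the data. We prove that this freedom never helps. Our contributions are as follows.

1. We prove that two models are isomorphic on all inputs exactly when they differ by a finite reindexing rule (Section 3.3).
2. We deduce that model isomorphism is decidable, and equivalent to graph isomorphism when the format is fixed. This also decides equivalence of quantifier-free interpretations on all finite structures (Section 3.3).
3. For models without Boolean tables, we give a one-instance test. Its size threshold is independent of the number of variable and constraint families (Section 3.4).
4. We show that decidability is lost if time lags are allowed, or if isomorphism is replaced by agreement of optimal values (Section 4).

Related work is in Appendix A, all proofs are in Appendix B, and examples are in Appendix C.

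## 2 Problem Formulation

### 2.1 Definitions for Indexed Models

**Definition 1 (Data).** A *signature* names finitely many index sets $I_1,\dots,I_s$ and finitely many tables. Each table takes its arguments from specified index sets and is either real or Boolean. Boolean tables have at least one argument. A *data configuration* $\theta$ assigns disjoint finite sets to $I_1,\dots,I_s$ and values to all table entries. An element of these sets is an *index*, and the set containing it is its *sort*.

**Definition 2 (Expression).** An *atom* is a table entry or an equality test $[i=j]$. A *term* has the form
$$q\sum_{j_1,\dots,j_v}(\text{a product of atoms}),\qquad q\in\mathbb Q,\ v\ge0,$$
where each $j_l$ ranges over an index set. An *expression* is a finite sum of terms, possibly with free indices. Its *width* is the largest $v$ that occurs. A *guard* is a Boolean combination of equality tests and Boolean table entries.

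Expressions are closed under products and summation, and every guard can be written as a 0/1-valued expression.

**Definition 3 (Model).** A *model* $\mathcal M$ consists of finitely many variable families and constraint families.

- Each family has a tuple of index positions and a guard on them.
- A variable family is integer or continuous, and has an expression for its objective coefficient.
- A constraint family has a sense and an expression for its right-hand side.
- Each pair of a constraint family and a variable family has an expression, in the indices of both, for the matrix entry.

A family may declare a group of permutations of its positions that preserves its sorts, guard and expressions. Tuples in the same orbit are then identified, which permits indexing by unordered pairs. The *arity* of $\mathcal M$ is the largest number of positions of a family. Its *width* is the largest width of its expressions.

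The instance $\mathcal M(\theta)$ is the program $\min\{c^\top x: Ax\circ b\}$ with one variable or constraint for each family and each tuple satisfying its guard. Bounds are written as constraints. We call variables and constraints *nodes*. A sum over decision variables, as in $\sum_j x_{ij}\le1$, does not contribute to the width. A big-$M$ coefficient $\sum_j d_j$ has width one.

This language covers the usual transportation, blending, knapsack, bin packing, set covering and facility location models. It covers flows on an arbitrary arc set, given as a Boolean table, and Miller–Tucker–Zemlin routing models, with separate families for the depot. It excludes division, comparisons of real data, families indexed by arbitrary subsets, and a built-in order on indices. A time horizon of fixed length can be unrolled into separate families.

### 2.2 Model Isomorphism

We encode an instance by weights $W(x,y)\in\mathbb R^2$ on ordered pairs of nodes. Put $W(x,x)=(\kappa_x,c_x)$ for a variable and $W(x,x)=(\kappa_x,b_x)$ for a constraint. Here the positive integer $\kappa_x$ encodes the kind of node and its integrality or sense. Put $W(x,y)=(0,A_{xy})$ for a constraint $x$ and a variable $y$. All other weights are zero.

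An *isomorphism* of instances is a bijection of nodes that preserves $W$. This is the instance-level notion of Wang et al. (2025).

**Definition 4 (Model Isomorphism).** Two models over the same signature are *isomorphic*, written $\mathcal M_1\equiv\mathcal M_2$, if $\mathcal M_1(\theta)\cong\mathcal M_2(\theta)$ for every data configuration $\theta$.

Wang et al. ask for one permutation that works for all parameter values. We allow it to depend on $\theta$. Theorem 3.1 shows that it can always be chosen independently of the real data.

### 2.3 Sampling-Based Evaluation

**Proposition 2.1.**

1. *Fix the index sets and Boolean tables. Then the two instances are isomorphic either for all real entries or only for a set of measure zero.*
2. *Suppose the instances are isomorphic whenever all index sets are sufficiently large and all real entries are positive. Then $\mathcal M_1\equiv\mathcal M_2$.*

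By the first part, repeated continuous samples of one shape almost surely agree with each other, in line with the consistency that Wang et al. observed. Such agreement does not certify other sizes (Examples 2 and 3). By the second part, Definition 4 does not hinge on degenerate inputs.

## 3 Methodology

Throughout, $\mathcal M_1$ and $\mathcal M_2$ share a signature and have arity at most $k$ and width at most $w$.

### 3.1 Evaluation Principle

The *support* of a node is the set of indices in its tuple. For example, $x_{ij}$ and $y_{ji}$ both have support $\{i,j\}$.

**Definition 5 (Tagged Isomorphism).** A *tagged isomorphism* $\mathcal M_1(\theta)\to\mathcal M_2(\theta)$ is an isomorphism that preserves the support of every node.

On a single instance, this is stronger than isomorphism. Our method rests on the fact that, required of all instances, the two conditions coincide.

### 3.2 The Graph of a Model

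A *pattern* of length $r$ assigns sorts and Boolean table values to $[r]=\{1,\dots,r\}$. A *list* is a tuple $u=(u_1,\dots,u_r)$ of distinct indices, and it inherits a pattern from the data. For $U\subseteq[r]$, write $u_U$ for the sublist at the positions in $U$, and $\sigma_U$ for the corresponding restriction of a pattern $\sigma$. Length zero is allowed.

For a pattern $\tau$ of length $r\le k$, let $X_{\mathcal M}(\tau)$ be the set of nodes with support exactly $[r]$ when $\tau$ is read as data. Suppose $u$ has pattern $\tau$ in $\theta$. Substituting $u_i$ for $i$ gives a bijection $x\mapsto x[u]$ from $X_{\mathcal M}(\tau)$ onto the nodes of $\mathcal M(\theta)$ with support $\{u_1,\dots,u_r\}$. This holds because a guard reads only the indices of its own node.

An *overlap* is a triple $\omega=(\sigma,U,V)$, where $\sigma$ is a pattern of some length $r$, $U\cup V=[r]$, and $|U|,|V|\le k$. For $x\in X_{\mathcal M}(\sigma_U)$ and $y\in X_{\mathcal M}(\sigma_V)$, the *label* $\lambda^{\mathcal M}_\omega(x,y)$ is the function
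$$(\theta,u)\longmapsto W\big(x[u_U],\,y[u_V]\big),$$
defined whenever $u$ has pattern $\sigma$ in $\theta$. Both of its coordinates are expressions. Labels are compared as functions.

**Definition 6 (Model Graph).** The *model graph* $\mathcal B(\mathcal M)$ has a vertex of color $\tau$ for each pattern $\tau$ of length at most $k$ and each $x\in X_{\mathcal M}(\tau)$. An ordered pair of vertices $x,y$, possibly equal, with colors $\tau,\tau'$ carries the labels $\lambda^{\mathcal M}_\omega(x,y)$, indexed by the overlaps with $\sigma_U=\tau$ and $\sigma_V=\tau'$.

This graph is finite. Write $X_i$ and $\lambda^i$ for the objects belonging to $\mathcal M_i$. An isomorphism of model graphs is a collection of bijections $\rho_\tau:X_1(\tau)\to X_2(\tau)$ such that
$$\lambda^2_\omega(\rho_{\sigma_U}x,\ \rho_{\sigma_V}y)=\lambda^1_\omega(x,y)\qquad\text{for all }\omega,x,y.\tag{1}$$
We call it a *reindexing rule*.

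### 3.3 A Necessary and Sufficient Condition for Model Isomorphism

**Theorem 3.1.** *The following are equivalent.*

- *(a) $\mathcal M_1\equiv\mathcal M_2$.*
- *(b) For every $\theta$, there is a tagged isomorphism $\mathcal M_1(\theta)\to\mathcal M_2(\theta)$.*
- *(c) The model graphs $\mathcal B(\mathcal M_1)$ and $\mathcal B(\mathcal M_2)$ are isomorphic.*

*Given a rule $\rho$, data $\theta$ and any linear order on the indices, an instance isomorphism is obtained by sending $x[u]$ to $(\rho_\tau x)[u]$ for each increasing list $u$ of pattern $\tau$.*

Thus a variable or constraint can be translated by looking only at its own indices, their order, and the Boolean entries among them. The order cannot be dispensed with, although the models never mention it (Example 1).

**Theorem 3.2.** *Model isomorphism is decidable. For a fixed signature and fixed $k$ and $w$, it is polynomial-time equivalent to graph isomorphism.*

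In the fixed case it can therefore be decided in time quasipolynomial in the length of the two models (Babai, 2016).

Theorem 3.2 also has a consequence in logic. An *injective quantifier-free interpretation* maps finite relational structures to finite relational structures. The output universe is a finite disjoint union of sets of input tuples. These sets and the output relations are defined by quantifier-free formulas.

**Corollary 3.3.** *It is decidable whether two injective quantifier-free interpretations have isomorphic outputs on every finite input structure.*

### 3.4 Model Evaluation from One Instance

We can often avoid symbolic comparison and simply run both models once. Say that a term *counts* if one of its summation indices occurs in none of its table entries. The cardinality $|I|=\sum_j1$ counts, while $\sum_jd_j$ does not. Let
$$N=\max\{k(k+5)/2,\ 2k+w\},$$
and let $L$ be the total number of labels in the two model graphs.

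**Theorem 3.4.** *Suppose the signature has no Boolean tables. There is a nonzero polynomial $Q(n_1,\dots,n_s)$ of degree at most $wL^2$ with the following property. If the index sets have sizes $n_1,\dots,n_s\ge N$ with $Q(n)\neq0$, then for almost every choice of real entries,*
$$\mathcal M_1\equiv\mathcal M_2\iff\text{there is a tagged isomorphism }\mathcal M_1(\theta)\to\mathcal M_2(\theta).$$
*If no term of either model counts, one can take $Q=1$.*

For instance, $N=7$ when $k=2$ and $w\le3$, and $N=12$ when $k=3$ and $w\le 6$.

**Algorithm 1: One-Instance Equivalence Detection**

1. If no term counts, give each index set $N$ elements. Otherwise draw the sizes independently and uniformly from $\{N,\dots,N+B-1\}$, for a chosen $B$.
2. Draw the real entries from a distribution with a density, and instantiate both models.
3. Color each node by its support.
4. Return "equivalent" exactly when the colored instances are isomorphic.

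Step 4 uses an exact isomorphism test with exact arithmetic. By Theorem 3.1, a rejection is always correct. If no term counts, a false acceptance has probability zero. Otherwise its probability is at most $wL^2/B$, by the Schwartz–Zippel lemma.

## 4 Analysis of the Limits

One might want to add time lags to the language, or to replace isomorphism by a solver-based relation. Neither extension admits a complete algorithm.

**Theorem 4.1.**

1. *Allow an index set $\{0,\dots,n-1\}$ with the atoms $[i=0]$ and $[j=i+1]$. Then model isomorphism is undecidable, even with arity two, width zero and no tables.*
2. *For models of arity zero, it is undecidable whether the optimal values agree for all data. The same holds for the model-lossless-reduction of Wang et al. (2025).*

The first part rules out any computable bound on the horizons that must be tested. A sound test remains available: treat both new atoms as arbitrary Boolean tables and apply Theorem 3.2.

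## 5 Conclusion

For indexed LP and MILP models, isomorphism on infinitely many inputs is equivalent to isomorphism of two finite graphs. Without Boolean tables, it can be read off one tagged random instance. The relation that ORGEval approximates can therefore be decided exactly in this language, with no symmetry assumption.

Our results are theoretical, and we report no experiments. We leave open the case of a built-in order without successor, equivalence up to rescaling, and whether the quadratic threshold $N$ can be made linear.

## Appendix A: Related Work

**Modeling Equivalence Evaluation.** EquivaMap (Zhai et al., 2025), ModelEquivBench (Zhu and Xu, 2026) and RPX (Bai et al., 2026) check relations broader than isomorphism between instantiated programs. SOVER (Bhattacharyya and Baranwal, 2026) checks LLM-proposed mappings with an SMT solver. FLARE (Robbins et al., 2026) certifies reformulations for all instances, but does not certify invalidity. We treat the narrower relation of Wang et al. (2025) and decide it in both directions.

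**Equivalence of Logical Interpretations.** The closest decidability result that we know is due to Bojańczyk and Klin (2023). They allow first-order formulas, but restrict inputs and outputs to trees of bounded height or graphs of bounded tree-depth. Corollary 3.3 forbids quantifiers and allows arbitrary inputs and outputs. Keshvardoost et al. (2019) decide whether two definable infinite structures have a *definable* isomorphism. In Theorem 3.1, definability is a conclusion. Our model graph resembles the finite recipes by which Grange et al. (2024) describe reductions.

**Origins of the Techniques.** Lemma B.1 is a weighted form of a counting theorem of Lovász (1967). Polynomial counts as in Lemma B.2 are studied by Goodall et al. (2014). Fixed points of prime-order automorphisms are central to modular counting (Faben and Jerrum, 2015). The use of Ramsey's theorem to make a map uniform follows Bodirsky et al. (2013) and Klin et al. (2015). Small witnesses for aggregates, as in Lemma B.5, appear in Cohen et al. (2002). Appendix B.4 uses the closure of coset constraints under $ab^{-1}c$ (Feder and Vardi, 1998) and adapts Moore's filling argument for simplicial groups (see May, 1967). To our knowledge, combining cloning with Sylow's theorem to recover supports is new.

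## Appendix B: Proofs

### B.1 Proof Preparation

A *moment* of an instance is a sum, over all $r$-tuples of nodes $(x_1,\dots,x_r)$, of a fixed monomial in the coordinates of the array $(W(x_a,x_b))_{a,b\le r}$. The definition and the next lemma also apply when further coordinates are appended to $W$.

**Lemma B.1.** *Two instances are isomorphic if and only if all their moments agree.*

*Proof.* Necessity is clear. Suppose the moments agree. The constant monomial shows that both instances have the same number $r$ of nodes. Let $Z$ be the array of an enumeration of the first instance. Only finitely many arrays of $r$-tuples occur in the two instances, so some polynomial equals $1$ at $Z$ and $0$ at all the others. Its sum over $r$-tuples is positive in the first instance, hence also in the second. So some tuple of the second instance has array $Z$. Its entries are distinct, because the first coordinate of $W(x,y)$ is nonzero exactly when $x=y$. Matching the two tuples gives an isomorphism. ∎

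Each moment of $\mathcal M(\theta)$ is an expression in $\theta$ with no free indices. To see this, sum over families and index tuples, multiply by the guards, and divide by the number of tuples that name the same node. That number depends only on the equalities within the tuple.

Given $\theta$ and an integer $t_a\ge0$ for each index $a$, define the *cloned* configuration $\theta[t]$. Its indices are the copies $(a,1),\dots,(a,t_a)$ of each $a$. A table entry at a tuple of copies equals the entry of $\theta$ at their originals. We identify $a$ with $(a,1)$.

**Lemma B.2.** *Fix the index sets and Boolean tables of $\theta$, an expression $e$, and a tuple $u$ of copies. For all $t$ such that $u$ exists in $\theta[t]$, the value of $e$ at $u$ is given by one polynomial in $t$ and the real entries of $\theta$.*

*Proof.* In each term, group the summation tuples $v$ by the originals of their entries and by the equalities among the entries of $u$ and $v$. Within a group, the product of atoms is zero or a fixed monomial in the real entries. The group has size
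$$\prod_a\ \prod_{l=0}^{m_a-1}(t_a-c_a-l),$$
where $c_a$ is the number of distinct copies of $a$ in $u$, and $m_a$ is the number of further distinct copies in $v$. ∎

**Proof of Proposition 2.1.** Fix the index sets and Boolean tables. By Lemma B.1, the real entries giving isomorphic instances are the common zeros of a set of polynomials. This proves part 1, and removes the positivity restriction in part 2.

Now take any $\theta$. Add one index of each sort, with arbitrary table entries, and clone each new index $t$ times. The moments of the two models agree for all large $t$. By Lemma B.2 they agree at $t=0$, which is $\theta$. Apply Lemma B.1. ∎

### B.2 Proof of Theorem 3.1

We prove three claims. The first uses a fact about finite groups.

**Lemma B.3.** *Let a finite group $H$ act on a finite set $\Omega$, and let $p$ be prime. Suppose $g_1,g_2\in H$ satisfy $g_i^p=1$, and each has fewer than $p$ fixed points. Then some element of $H$ maps $\operatorname{Fix}(g_1)$ onto $\operatorname{Fix}(g_2)$.*

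*Proof.* Let $P_i$ be a Sylow $p$-subgroup containing $g_i$. Then $\operatorname{Fix}(P_i)\subseteq\operatorname{Fix}(g_i)$. Both sets have size less than $p$ and congruent to $|\Omega|$ modulo $p$, so they are equal. An element conjugating $P_1$ to $P_2$ maps $\operatorname{Fix}(P_1)$ onto $\operatorname{Fix}(P_2)$. ∎

**Claim 1: (a) implies (b).**

Say that an isomorphism $f$ *respects* an index $d$ if $d\in\operatorname{supp}x\iff d\in\operatorname{supp}f(x)$ for all nodes $x$. We prove the following by induction on $r$.

> For every $\theta$ and all distinct indices $d_1,\dots,d_r$ of $\theta$, some isomorphism $\mathcal M_1(\theta)\to\mathcal M_2(\theta)$ respects $d_1,\dots,d_r$.

The case $r=0$ is (a), and taking all the indices of $\theta$ gives (b).

Assume the statement for $r$, and fix $\theta$ and distinct indices $d_1,\dots,d_r,d$. Let $\theta_t$ have $t$ copies of $d$ and one copy of every other index. Let $G_i(t)$ be $\mathcal M_i(\theta_t)$ with the bits $[d_j\in\operatorname{supp}x]$ appended to each $W(x,x)$, and zeros appended off the diagonal. The induction hypothesis, applied to $\theta_t$, gives $G_1(t)\cong G_2(t)$.

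Let $Y_i$ be the set of nodes of $G_i(t)$ whose support contains no copy of $d$. Guards read only a node's own indices, so $Y_i$ does not depend on $t$. Let $G_i^+(t)$ be $G_i(t)$ with one more bit, which marks $Y_i$.

Take a prime $p>\max\{k,|Y_1|,|Y_2|\}$. Cyclically shifting the copies of $d$ preserves all tables of $\theta_p$ and fixes $d_1,\dots,d_r$. It therefore induces an automorphism $g_i$ of $G_i(p)$ with $g_i^p=1$. The support of a fixed node contains either no copy of $d$ or all $p$ copies, and the latter is impossible since $p>k$. Hence $\operatorname{Fix}(g_i)=Y_i$.

Choose an isomorphism $f:G_1(p)\to G_2(p)$. Apply Lemma B.3 to $g_1$ and $f^{-1}g_2f$ in $\operatorname{Aut}(G_1(p))$. It gives an automorphism $h$ with $fh(Y_1)=Y_2$. Thus
$$G_1^+(p)\cong G_2^+(p)\qquad\text{for all sufficiently large primes }p.$$

It remains to return to $t=1$. Add unary Boolean tables to $\theta$ that mark $d_1,\dots,d_r$ and $d$. After cloning, the last table marks all copies of $d$, so all the appended bits are expressions. By Lemma B.2, every moment of $G_i^+(t)$ is a polynomial in $t$. The polynomials for $i=1,2$ agree at infinitely many primes, hence at $t=1$. Lemma B.1 gives $G_1^+(1)\cong G_2^+(1)$, which completes the induction. ∎

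For the second claim we need data on which different labels do not coincide by accident. Call a set $S$ of indices of $\theta$ *separating* if the following holds for every overlap $\omega=(\sigma,U,V)$ and every list $u$ from $S$ with pattern $\sigma$: any two different labels at $\omega$, from either model, have different values at $(\theta,u)$.

A tagged isomorphism $F$ on $\theta$ defines, for each list $u$ of length at most $k$ and pattern $\tau$, a bijection
$$F_u:X_1(\tau)\to X_2(\tau),\qquad F(x[u])=(F_ux)[u].$$
Since $F$ preserves $W$, for every overlap $\omega=(\sigma,U,V)$ and every list $u$ of pattern $\sigma$ from a separating set we have
$$\lambda^2_\omega(F_{u_U}x,\ F_{u_V}y)=\lambda^1_\omega(x,y)\qquad\text{for all }x,y.\tag{2}$$

**Lemma B.4.** *Every pattern $R$ is the pattern of a list, in some data configuration, whose entries form a separating set.*

*Proof.* There are finitely many requirements. Each concerns a list $u$ in $R$ and two different labels. Choose a coordinate $e$ of their difference that is not the zero function. It suffices to make $e$ nonzero at $u$.

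For each requirement, choose a witness configuration in which $e$ is nonzero at a list with the same pattern as $u$. Attach the witness to $R$ by identifying this list with $u$ and keeping its other indices new. The Boolean tables agree wherever the pieces overlap. Set all remaining Boolean entries to zero, and treat all real entries as indeterminates $\xi$.

Clone the resulting configuration with multiplicities $t$. By Lemma B.2, the value of each $e$ at its list $u$ is a polynomial in $(\xi,t)$. This polynomial is nonzero: taking $t=1$ on the corresponding witness, $t=0$ elsewhere, and the witness's real entries recovers that witness. The product of all these polynomials is therefore nonzero at some point where every $t_a$ is a positive integer. At this point, the first copies of the elements of $R$ form the required list. ∎

We use the following theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978).

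> For finite linearly ordered structures $A,B$ in a finite relational language and any $c\ge1$, there is such a structure $C$ with the following property. Every $c$-coloring of the induced copies of $A$ in $C$ is constant on the copies lying inside some induced copy of $B$.

Patterns are ordered structures, with sorts as unary relations. If $A$ and $B$ are patterns, we may take $C$ to be a pattern. Indeed, deleting the elements that do not have exactly one sort, and all ill-sorted tuples, destroys no copy of a pattern.

**Claim 2: (b) implies (c).**

Let $R_0$ be a pattern containing every pattern of length at most $2k$ as an increasing sublist. Apply the Ramsey theorem successively for each pattern $\tau$ of length at most $k$, with $|X_1(\tau)|!$ colors. We obtain a pattern $R$ such that, for any such colorings of its increasing sublists, some copy of $R_0$ is monochromatic for every $\tau$.

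Realize $R$ on a separating set by Lemma B.4, and take a tagged isomorphism $F$ on that configuration. Color each increasing sublist $u$ of length at most $k$ by $F_u$. On a monochromatic copy of $R_0$, the color depends only on the pattern $\tau$ of $u$. Call it $\rho_\tau$. The pattern of every overlap occurs as an increasing list in this copy, so (2) gives (1). ∎

**Claim 3: (c) implies (a).**

Order the indices of $\theta$. Every node is $x[u]$ for a unique increasing list $u$ and a unique $x$, so the map in the theorem is a bijection. Given two nodes, list the union of their supports in increasing order. This defines an overlap. Evaluating (1) at that list shows that the map preserves the weight of the pair. ∎

### B.3 Complexity Analysis

**Lemma B.5.** *Let $e$ be an expression of width at most $w$, evaluated at lists of a pattern $\sigma$ of length $r$. If $e$ vanishes on all configurations with at most $r+w$ indices, then it vanishes on all configurations.*

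*Proof.* Group the summation tuples by the set $J$ of their entries outside the list $u$. This writes $e=\sum_{|J|\le w}h_J$, where $h_J$ depends only on the data restricted to $u\cup J$. The hypothesis, applied to that restriction, gives $\sum_{J'\subseteq J}h_{J'}=0$. Induction on $|J|$ shows that every $h_J$ is zero. ∎

**Proof of Theorem 3.2.** By Lemma B.5, two labels can be compared by enumerating the Boolean configurations with at most $2k+w$ indices and checking a polynomial identity in the real entries for each. So the model graphs can be constructed and compared, and Theorem 3.1 gives decidability.

Now fix the signature, $k$ and $w$. The numbers of patterns, overlaps and small Boolean configurations are constant. The number of vertices is linear in the number of families. On a small configuration, each term expands into a bounded number of monomials. Hence both model graphs can be built in polynomial time, with equal labels replaced by equal colors. Isomorphism of colored directed graphs reduces to graph isomorphism by the standard gadgets.

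Conversely, associate with a graph the arity-zero model that has a variable $x_v$ for each vertex and a constraint $x_v+x_{v'}\ge1$ for each edge. Two such models are isomorphic exactly when the graphs are. ∎

**Proof of Corollary 3.3.** Treat input relations as Boolean tables, handling nullary relations by cases. Turn the output elements into variables. Number the output relations. For each tuple $(a_1,\dots,a_r)$ in relation number $j$, add the constraint $\sum_l2^lx_{a_l}=j$. These constraints form finitely many guarded families. Each constraint determines its relation and, by binary expansion, its tuple. So the instances are isomorphic exactly when the outputs are. By Proposition 2.1, it does not matter whether empty inputs are allowed. ∎

### B.4 Proof of Theorem 3.4

There are now no Boolean tables, so a pattern is just a sequence of sorts.

**Lemma B.6.** *There is a nonzero polynomial $Q$ of degree at most $wL^2$ such that, if all $n_a\ge2k+w$ and $Q(n)\ne0$, then the set of all indices is separating for almost every choice of real entries. If no term counts, one can take $Q=1$.*

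*Proof.* Take two different labels at an overlap, and a nonzero coordinate $e$ of their difference. At some size, the value of $e$ at a list $u$ is a nonzero polynomial in the real entries. Choose a monomial $\mu$ that occurs in it. The set $J$ of indices outside $u$ mentioned by $\mu$ has at most $w$ elements.

Consider any index sets containing $u\cup J$. Whether a summation tuple contributes to $\mu$ depends only on the equalities among its entries and the elements of $u\cup J$. Counting as in Lemma B.2, the coefficient of $\mu$ is a polynomial $Q_e(n)$ of degree at most $w$. It is nonzero by the choice of $\mu$. If no term counts, every contributing tuple lies within $u\cup J$, so $Q_e$ is constant.

Let $Q$ be the product of the $Q_e$, one for each pair of labels. If all $n_a\ge2k+w$, any list with the right pattern can be renamed to $u$, with room left for $J$. If also $Q(n)\neq0$, each $e$ is therefore a nonzero polynomial at each such list. Almost every choice of entries avoids these finitely many zero sets. ∎

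We replace the Ramsey argument by a calculation in free groups. An *alternating word* of pattern $\sigma$ is an element
$$z=u^{1}(u^{2})^{-1}u^{3}\cdots(u^{2l})^{-1}u^{2l+1}$$
of the free group generated by the lists of pattern $\sigma$. Restriction $u\mapsto u_U$ extends to a homomorphism $d_U$ that preserves alternating words. In the next lemma, sublists keep their original position numbers.

**Lemma B.7.** *Let $\sigma$ have length $r$, and let $\mathcal U$ be a family of subsets of $[r]$ closed under taking subsets. For $U\in\mathcal U$, let $z_U$ be an alternating word of pattern $\sigma_U$ using only indices in a set $S$. Assume that $d_Vz_U=z_V$ whenever $V\subseteq U$. Let $b=(b_1,\dots,b_r)$ be a list of pattern $\sigma$ disjoint from $S$. Then there is an alternating word $z$ of pattern $\sigma$, using only $S$ and $b$, with $d_Uz=z_U$ for all $U\in\mathcal U$.*

*Proof.* Work only with lists whose entry at each position $i$ lies in $S\cup\{b_i\}$. Such a list on positions $U$ can be padded by putting $b_i$ at every position $i\notin U$, and its entries remain distinct. Padding extends to a homomorphism $s_U$ of free groups. We have $d_Us_U=\mathrm{id}$, and $d_Vs_U$ factors through $d_{U\cap V}$.

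Start with $z=b$, and process the sets of $\mathcal U$ in order of nondecreasing size. At $U$, put
$$\varepsilon=(d_Uz)^{-1}z_U,\qquad z\leftarrow z\cdot s_U(\varepsilon).$$
The new word is alternating and satisfies $d_Uz=z_U$.

Let $V$ be a set processed earlier. Then $U\cap V$ is a proper subset of $U$, so it was also processed earlier. By induction, its equation held before the update, and hence
$$d_{U\cap V}\,\varepsilon=z_{U\cap V}^{-1}\,z_{U\cap V}=1.$$
Therefore $d_Vs_U(\varepsilon)=1$, and the update preserves the equation $d_Vz=z_V$. ∎

**Proof of Theorem 3.4.** The forward implication is Theorem 3.1. For the converse, Lemma B.6 lets us assume that the set of all indices is separating. Let $F$ be a tagged isomorphism.

We first construct an alternating word $z_\tau$ for each pattern $\tau$ of length $j\le k$. It will use only the first $j(j+1)/2$ indices of each sort, and satisfy $d_Uz_\tau=z_{\tau_U}$ for all $U\subseteq[j]$. For $j=0$, take the generator given by the empty list. For $j>0$, apply Lemma B.7 to the proper subsets of $[j]$, choosing $b$ among the next $j$ indices of each sort.

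For an alternating word $z=u^1(u^2)^{-1}u^3\cdots$ of pattern $\tau$, define the bijection
$$F_z=F_{u^1}F_{u^2}^{-1}F_{u^3}\cdots:\ X_1(\tau)\to X_2(\tau).$$
This depends only on the group element $z$, since free cancellation preserves both the alternating form and the composite. Put $\rho_\tau=F_{z_\tau}$.

Let $\omega=(\sigma,U,V)$ be an overlap. Its length is at most $2k$, and each sort still has at least $N-k(k+1)/2\ge2k$ unused indices. Apply Lemma B.7 to the subsets of size at most $k$. It gives an alternating word $z$ of pattern $\sigma$ with $d_Uz=z_{\sigma_U}$ and $d_Vz=z_{\sigma_V}$.

By (2), for each list $u$ in $z$, the pair $(F_{u_U},F_{u_V})$ carries $\lambda^1_\omega$ to $\lambda^2_\omega$. The inverse pair carries $\lambda^2_\omega$ back to $\lambda^1_\omega$. So the alternating composite of these pairs carries $\lambda^1_\omega$ to $\lambda^2_\omega$. That composite is
$$(F_{d_Uz},F_{d_Vz})=(\rho_{\sigma_U},\rho_{\sigma_V}).$$
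Thus $\rho$ satisfies (1), and Theorem 3.1 gives $\mathcal M_1\equiv\mathcal M_2$. ∎

### B.5 Proof of Theorem 4.1

**Part 1.** It is undecidable whether a deterministic two-counter machine halts from zero counters (Minsky, 1967). Take such a machine whose initial configuration $\gamma_0$ is not halting.

For each configuration $\gamma=(q,i,j)$ with $i,j<n$ and each $\beta\in\{0,1\}$, both models have a variable $x^\beta_\gamma$ and a constraint
$$2x^\beta_\gamma-x^\beta_{\operatorname{next}(\gamma)}\le0.$$
The second term is omitted if $\gamma$ has no successor within range. These are families of arity two, with coefficients built from the permitted atoms. The objectives are
$$\mathcal M_1:\ x^0_{\gamma_0}+2\sum_{\gamma\text{ halting}}x^0_\gamma,\qquad\qquad \mathcal M_2:\ x^0_{\gamma_0}+2\sum_{\gamma\text{ halting}}x^1_\gamma.$$

Each configuration has at most one successor, and halting configurations have none. So if a connected component of the configuration graph contains a halting configuration, every configuration in it leads there.

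If the machine does not halt, exchange $\beta=0$ and $\beta=1$ outside the component of $\gamma_0$. This is an isomorphism for every $n$. If it halts, then for large $n$ one connected component of the first instance contains both objective coefficients $1$ and $2$. No component of the second instance does.

**Part 2.** We argue in the manner of Jeroslow (1973). Given $P\in\mathbb Z[z_1,\dots,z_m]$, take scalar parameters $\theta_1,\dots,\theta_m$. Both models have zero objective, integer variables $x_l$, and constraints $x_l=\theta_l$. Add the constraint $0=P(\theta)$ to the first and $0=1$ to the second.

The second model is always infeasible. Agreement of optimal values and model-lossless-reduction therefore both amount to the first model being always infeasible. This holds exactly when $P$ has no integer root, which is undecidable (Matiyasevich, 1970). ∎

## Appendix C: Examples

All variables below are continuous and all objectives are zero.

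**Example 1 (A rule may need the order).** Let $\mathcal M_1$ have variables $x_{ij}$ for $i\ne j$, and a constraint $x_{ij}+x_{ji}\le1$ for each unordered pair. Let $\mathcal M_2$ have variables $y_e,z_e$ and a constraint $y_e+z_e\le1$ for each unordered pair $e$. A rule sends $x_{ij}$ to $y_{\{i,j\}}$ if $i<j$, and to $z_{\{i,j\}}$ otherwise. No choice of isomorphisms commutes with renaming indices. With two indices, exchanging them fixes both variables of $\mathcal M_2$ and neither variable of $\mathcal M_1$.

**Example 2 (Tags are needed).** Let $\mathcal M_1$ have one variable for each element of $I$, and let $\mathcal M_2$ have $m$ unindexed variables, as if the size had been hard-coded. Neither has constraints. Their instances are isomorphic exactly when $|I|=m$. Since $m$ is arbitrary, no single size depending only on arity and width gives a complete untagged test.

**Example 3 (The threshold $N=3$ is sharp for arity one).** Both models have variables $x_i,y_i$. For each $i$, their constraints are
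$$\mathcal M_1:\quad 2x_i+\sum_{j\ne i}x_j\le1,\qquad 2y_i+\sum_{j\ne i}y_j\le1,$$
$$\mathcal M_2:\quad 2x_i+\sum_{j\ne i}y_j\le1,\qquad 2y_i+\sum_{j\ne i}x_j\le1.$$
With two indices, exchanging $x_2$ and $y_2$ together with their constraints is a tagged isomorphism. With three indices, the first instance is disconnected and the second is connected. At every size, the WL test gives all variables of both instances one color and all constraints another, so it never separates them. Algorithm 1 separates them at size three.
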